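# Spectral Radius Relaxations of Convex Rate Regions in Reciprocal Sum-Power Networks: A Factor of Two Without Self-Interference, Polynomial Gaps With It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng and Tan relax weighted sum rate maximization by spectral radius constraints on nonnegative matrices. Their relaxation is exact under a quasi-invertibility condition that makes the rate region convex. We study how far this technique extends to other convex rate regions when its $L\times L$ matrices may be chosen arbitrarily, but independently of the rate weights. We consider $L$ users with reciprocal gains, equal noise powers and one total power budget. Without self-interference, every convex rate region is within a factor of two of a single rank-one constraint, and the factor is sharp for that constraint. With self-interference, the worst-case gap of the best single matrix on convex regions with equal single-user rates is $\sqrt L$, up to logarithmic factors. In the same model, for every integer $\alpha\ge2$ we construct convex regions on which any $L^\alpha$ matrices leave a gap of $L^{\Omega(1/\log\alpha)}$, and others on which a polylogarithmic gap requires $2^{L^{\Omega(1)}}$ matrices. The lower bounds are unconditional. They also hold without self-interference if convexity is weakened to the existence of one linear matrix inequality with gap $O(\log L)$.**

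***Index Terms*—Optimization, convex relaxation, nonnegative matrix theory, rate region, lower bounds.**

## I. Introduction

Maximizing the weighted sum rate of interfering links is NP-hard [2]. It is therefore useful to know which networks are tractable, and which convex programs capture them. When the achievable rate region is convex, the problem is convex in the rates, and what remains is to find a usable description of the region.

Nonnegative matrix theory supplies such descriptions [1], [3], [4]. Zheng and Tan [1] show that if certain quasi-inverses are nonnegative, the region is defined by constraints $\rho(\mathbf C\operatorname{diag}(e^{\mathbf r}))\le1$ with $\mathbf C\ge0$. Otherwise they compute substitute matrices and obtain a relaxation of the same form. On the evidence of a two-user example, they report that it is exact when the region is convex. Other convexity conditions are known for two users [5] and for symmetric interference [6]. Cavalcante, Piotrowski and Stańczak [7] give conditions based on inverse Z-matrices, in a model that includes self-interference.

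We know of no published bound on what an arbitrary choice of matrices can achieve on a convex region. The closest lower bounds concern extended formulations of stable set polytopes [8], [9], and rule out all small linear or semidefinite descriptions. Such arguments cannot apply to our examples, which small second-order cone programs approximate well. The proofs have to use the particular form of the spectral radius constraint.

Our contributions, for reciprocal networks with equal noise powers and a total power budget, are the following.

1) In the model of [1], which has no self-interference, a convex rate region contains the interference-free region scaled by one half (Theorem 1). Thus no convexity condition can cover a network in which interference costs more than a factor of two. The matrices of [1] can nevertheless have gap $L/4$ on such a region (Example 1).

2) With self-interference, there are convex regions on which any $N$ matrices have gap $\Omega(\sqrt L/(N^{3/2}\log^5L))$. One matrix achieves $2\sqrt L$ whenever the single-user rates are equal, as they are in these examples (Theorem 2).

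3) In that model, any polynomial number of matrices leaves a polynomial gap on some explicit convex regions (Theorem 3). The main tool is that a spectral radius constraint is controlled, up to a logarithmic factor, by $L^2$ linear forms (Lemma 2).

Section II gives the model, and Section III defines the relaxations. Sections IV and V contain the main results, Section VI gives two examples, and Section VII concludes. Proofs are deferred to the Appendix.

We write $\rho$ for the spectral radius, $\mathbf e_l$ for a coordinate vector, $\mathbf 1_S$ for an indicator vector, $\mathbf J=\mathbf 1\mathbf 1^\top$ and $[n]=\{1,\dots,n\}$. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. Logarithms are natural unless marked, and $\ell=\log(30L)$.

## II. System Model

There are $L\ge2$ users with gain matrix $\mathbf G>0$ and unit noise powers. The powers satisfy $\mathbf p\ge0$ and $\mathbf 1^\top\mathbf p\le\bar p$. User $l$ has rate

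$$r_l=\log\Big(1+\frac{G_{ll}p_l}{\nu G_{ll}p_l+\sum_{j\ne l}G_{lj}p_j+1}\Big).\tag{1}$$

The model of [1] has $\nu=0$. A positive $\nu$ represents self-interference, such as beamforming gain uncertainty [7]. The network is *reciprocal* if $\mathbf G=\mathbf G^\top$.

Let $F_{lj}=G_{lj}/G_{ll}$ for $j\ne l$, $F_{ll}=\nu$, $v_l=1/G_{ll}$ and $\mathbf B=\mathbf F+\mathbf v\mathbf 1^\top/\bar p$. The set of achievable rates has the standard description [3], [6]

$$\mathcal R=\{\mathbf r\ge0:\ \rho(\mathbf B\operatorname{diag}(e^{\mathbf r}-\mathbf 1))\le1\}.\tag{2}$$

## III. Problem Statement and Reformulation

For a nonnegative $L\times L$ matrix $\mathbf C$, let

$$\mathcal S(\mathbf C)=\{\mathbf r\ge0:\ \rho(\mathbf C\operatorname{diag}(e^{\mathbf r}))\le1\}.$$

This set is convex by Kingman's inequality [10]: for nonnegative matrices and $0<\theta<1$,

$$\rho\big([P_{ij}^{1-\theta}Q_{ij}^{\theta}]\big)\le\rho(\mathbf P)^{1-\theta}\rho(\mathbf Q)^{\theta}.\tag{3}$$

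If $\widetilde{\mathbf B}=(\mathbf I+\mathbf B)^{-1}\mathbf B\ge0$, then $\mathcal R=\mathcal S(\widetilde{\mathbf B})$ [1, Corollary 1].

*Definition 1:* A *spectral relaxation with $N$ matrices* is a set $\mathcal K=\mathcal S(\mathbf C_1)\cap\dots\cap\mathcal S(\mathbf C_N)$ that contains $\mathcal R$. The *gap* of a set $\mathcal K\supseteq\mathcal R$ is

$$\sup_{\mathbf w\ge0,\ \mathbf w\ne0}\ \frac{\sup_{\mathbf r\in\mathcal K}\mathbf w^\top\mathbf r}{\max_{\mathbf r\in\mathcal R}\mathbf w^\top\mathbf r}.$$

As in [1], the matrices are fixed before the weights. We place no limit on the time used to find them. For one power budget, the relaxation in [1] has $N=1$.

Suppose that $\rho(\mathbf C)<1$ and let $\mathbf Z=(\mathbf I-\mathbf C)^{-1}$. For each pair with $Z_{ij}>0$, define the linear form

$$\Phi_{ij}(\mathbf r)=\sum_{l}\frac{Z_{il}Z_{lj}}{Z_{ij}}\,r_l.\tag{4}$$

*Lemma 1:* Suppose that $\mathbf e_l/4\in\mathcal S(\mathbf C)$ for all $l$. Then $\rho(\mathbf C)\le e^{-1/(4L)}$, every $Z_{ll}$ is at most $5$, and all coefficients in (4) lie in $[0,5]$. Moreover, every $\mathbf x\ge0$ with $\rho(\mathbf Z\operatorname{diag}(\mathbf x))<1$ belongs to $\mathcal S(\mathbf C)$.

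*Lemma 2:* Under the same hypothesis, let $\tilde{\mathbf r}\in\mathcal S(\mathbf C)\cap[0,1/4]^L$ and $\mathbf x\in[0,1]^L$. If

$$\Phi_{ij}(\mathbf x)\le\tfrac12\Phi_{ij}(\tilde{\mathbf r})+1\quad\text{whenever }Z_{ij}>0,\tag{5}$$

then $\mathbf x/\ell\in\mathcal S(\mathbf C)$.

To show that a relaxation admits a rate vector far outside $\mathcal R$, it is therefore enough to find an achievable vector that looks as large to $NL^2$ linear forms.

## IV. Convex Regions Without Self-Interference

Removing all interference gives the water-filling region

$$\mathcal R_0=\Big\{\mathbf r\ge0:\sum_lv_l(e^{r_l}-1)\le\bar p\Big\}=\mathcal S\Big(\frac{\mathbf v\mathbf 1^\top}{\bar p+\mathbf 1^\top\mathbf v}\Big).$$

*Theorem 1:* If the network is reciprocal, $\nu=0$ and $\mathcal R$ is convex, then

$$\tfrac12\mathcal R_0\subseteq\mathcal R\subseteq\mathcal R_0.$$

The constant $1/2$ cannot be increased, even for two users with $\widetilde{\mathbf B}\ge0$.

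*Remark 1:* The theorem holds at every signal-to-noise ratio. It applies under quasi-invertibility and under any weaker sufficient condition for convexity. It does not assert that the rank-one matrix is the best choice.

## V. Lower Bounds for Spectral Relaxations

### A. Networks Defined by Kernels

A *kernel* is a positive semidefinite matrix $\mathbf H$ with unit diagonal and entries in $[0,1]$. Its network is the reciprocal network with

$$\mathbf G=(1-1/L)\mathbf H+\mathbf J/L,\qquad\bar p=L.$$

All of its users have the same single-user rate. Define

$$\mathcal X=\{\mathbf x\ge0:\rho(\mathbf H\operatorname{diag}(\mathbf x))\le1\}=\{\mathbf x\ge0:\mathbf H^{1/2}\operatorname{diag}(\mathbf x)\mathbf H^{1/2}\preceq\mathbf I\}.$$

*Lemma 3:* For $\nu=1$, the region $\mathcal R$ of this network is convex and $\frac14\mathcal X\subseteq\mathcal R\subseteq\mathcal X$. For $\nu=0$, we have $\frac14\mathcal X\subseteq\mathcal R\subseteq\ell\mathcal X$.

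Thus, even when $\nu=0$, one linear matrix inequality gives a relaxation with gap at most $4\ell$.

### B. A Small Number of Matrices

*Theorem 2:*

(a) There is an absolute constant $c_0>0$ with the following property. For all $L\ge2$ and $N\ge1$, there is a kernel whose network, for both $\nu=0$ and $\nu=1$, gives every spectral relaxation with $N$ matrices a gap of at least

$$\frac{c_0\sqrt L}{N^{3/2}\log^5L}.$$

(b) Every network with equal single-user rates has a spectral relaxation with one matrix and gap at most $2\sqrt L$.

Part (b) is an analogue of the $O(\sqrt n)$ approximation of stable set polytopes that [8] derives from work of Feige and Jozeph. Part (a) shows that, with self-interference, convexity does not improve the exponent.

### C. A Large Number of Matrices

Choose integers $1\le d<m\le k$ and $n,h\ge2$. Let $\mathcal C\subseteq[n]^k$ have *strength* $m$: any $m$ coordinates of a uniformly random word of $\mathcal C$ are independent and uniform. A user is a pair $(u,g)$ with $u\in\mathcal C$ and $g\in[h^4]^k$, so $L=|\mathcal C|h^{4k}$. With $t=\binom kd$, put

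$$H_{(u,g),(u',g')}=\frac1t\,\#\{I\subseteq[k]:\ |I|=d,\ u_I=u'_I,\ g_I=g'_I\}.\tag{6}$$

This is an average of matrices of equivalence relations, and hence a kernel.

*Lemma 4:* Let $a>1$ and let $\sigma$ be a positive integer such that

$$\binom kd\binom km\sigma^m\le n^{m-d},\qquad NL^2<a^\sigma.\tag{7}$$

For the network of (6) and $\nu\in\{0,1\}$, every spectral relaxation with $N$ matrices has gap at least $t/(8a\kappa\ell^2)$, where $\kappa=h^{2(m-d)}(1+2/h)^k$.

*Theorem 3:* The following hold for both $\nu=0$ and $\nu=1$.

(a) For every integer $\alpha\ge2$, there are networks of the form (6), with $L$ arbitrarily large, on which every spectral relaxation with at most $L^\alpha$ matrices has gap at least $L^{1/(4040\log_2\alpha)}$.

(b) For every integer $\beta\ge1$, there are $\delta>0$ and networks of the form (6), with $L$ arbitrarily large, on which every spectral relaxation with at most $2^{L^\delta}$ matrices has gap at least $(\log L)^\beta$.

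*Remark 2:* The kernels in both theorems factor as $\mathbf V\mathbf V^\top$, where $\mathbf V\ge0$ has polynomially many columns. Then $\mathcal X$ is defined by $\mathbf I-\mathbf V^\top\operatorname{diag}(\mathbf x)\mathbf V\succeq0$. A symmetric matrix with nonpositive off-diagonal entries is positive semidefinite exactly when it is a sum of positive semidefinite matrices supported on $2\times2$ principal submatrices [11]. Hence $\mathcal X$ has a second-order cone description of polynomial size. Our lower bounds concern Definition 1, and do not extend to convex programs with arbitrary auxiliary variables.

## VI. Examples

*Example 1 (the relaxation of [1] on a convex region):* Let $\nu=0$, $\bar p=1$, $G_{ll}=1$ and $G_{lj}=1/3$ for $l\ne j$. Then $\mathbf B=\frac43\mathbf J-\frac13\mathbf I$, and (2) becomes

$$\sum_l\frac{e^{r_l}-1}{e^{r_l}+2}\le\frac14.$$

This forces $e^{r_l}\le2$, and each summand is convex in that range. So $\mathcal R$ is convex.

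The matrix in [1, (22)–(23)] satisfies $\widehat{\mathbf B}\ge0$ and $(\mathbf I+\mathbf B)\widehat{\mathbf B}\le\mathbf B$. All entries of $\mathbf I+\mathbf B$ are at least $4/3$ and $B_{ll}=1$, so each column of $\widehat{\mathbf B}$ sums to at most $3/4$. The relaxation therefore admits $\mathbf r=\log(4/3)\mathbf 1$. The true sum rate is at most $\mathbf 1^\top\mathbf p\le1$, so the gap exceeds $L/4$.

*Example 2 (sharpness and reciprocity):* Let $\boldsymbol\Pi$ be the cyclic shift, let $0<\tau<1$, and put $\mathbf B=(\mathbf I-\tau\boldsymbol\Pi)^{-1}-\mathbf I$. Its diagonal entries equal $b=\tau^L/(1-\tau^L)$, and its other entries are larger. It arises from $\nu=0$, $\bar p=1/b$, $G_{ll}=1$ and $G_{lj}=B_{lj}-b$.

Here $\widetilde{\mathbf B}=\tau\boldsymbol\Pi$, so $\mathcal R$ is the simplex $\sum_lr_l\le\log(1+\bar p)$. The maximum sum rate over $\mathcal R_0$ is $L\log(1+\bar p/L)$, and the ratio tends to $L$ as $\tau\to0$. For $L=2$ the network is reciprocal, which proves the sharpness in Theorem 1. For $L>2$ it shows that reciprocity cannot be dropped.

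## VII. Conclusion

We bounded the accuracy of weight-independent spectral relaxations on convex rate regions of reciprocal networks with a total power budget. Without self-interference, one matrix is within a factor of two. With self-interference, one matrix can lose nearly $\sqrt L$, and polynomially many can still lose a polynomial factor. We have not optimized the constant in Theorem 3(a), and we do not know whether its exponent must tend to zero as $\alpha$ grows.

## Appendix

### A. Proof of Lemma 1

By convexity, $\mathbf 1/(4L)\in\mathcal S(\mathbf C)$, which gives the bound on $\rho(\mathbf C)$.

We use the regular splitting theorem [12]: if $\mathbf P^{-1}\ge0$ and $\mathbf Q\ge0$, then $\rho(\mathbf P^{-1}\mathbf Q)<1$ if and only if $\mathbf P-\mathbf Q$ has a nonnegative inverse. For $\mathbf r\ge0$ and $\mathbf E=\operatorname{diag}(e^{\mathbf r})$, apply it to both sides of $\mathbf E^{-1}-\mathbf C=(\mathbf I-\mathbf C)-(\mathbf I-\mathbf E^{-1})$. This gives

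$$\rho(\mathbf C\mathbf E)<1\iff\rho(\mathbf Z(\mathbf I-\mathbf E^{-1}))<1.\tag{8}$$

The last assertion of the lemma follows from $1-e^{-x}\le x$.

For $\mathbf r=\theta\mathbf e_l$ with $0<\theta<1/4$, inequality (3) gives $\rho(\mathbf C\mathbf E)\le\rho(\mathbf C)^{1-4\theta}<1$. By (8), $(1-e^{-\theta})Z_{ll}<1$, and hence $Z_{ll}\le1/(1-e^{-1/4})<5$.

Give a walk $\omega$ the weight $C(\omega)$, the product of the entries of $\mathbf C$ along it. Then $Z_{ij}$ is the total weight of the walks from $i$ to $j$. Let $f$ be the total weight of the walks from $i$ that reach $l$ only at their end. Splitting a walk at its first visit to $l$ gives $Z_{il}=fZ_{ll}$ and $fZ_{lj}\le Z_{ij}$. This yields the classical path product inequality $Z_{il}Z_{lj}\le Z_{ll}Z_{ij}$, which bounds the coefficients. ∎

### B. Proof of Lemma 2

Let $\mathbf E=\operatorname{diag}(e^{\tilde{\mathbf r}/2})$. By (3) and Lemma 1, $\rho(\mathbf C\mathbf E)\le e^{-1/(8L)}$. Hence $\mathbf W=\mathbf E(\mathbf I-\mathbf C\mathbf E)^{-1}$ is nonnegative and

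$$\rho(\mathbf W)\le\frac{e^{1/8}}{1-e^{-1/(8L)}}\le e^{1/8}(8L+1).$$

Draw a walk from $i$ to $j$ with probability $C(\omega)/Z_{ij}$. Its expected number of visits to $l$, endpoints included, is $Z_{il}Z_{lj}/Z_{ij}$. Also, $W_{ij}/Z_{ij}$ is the expected exponential of the sum of $\tilde r_l/2$ along the walk. Jensen's inequality gives

$$W_{ij}\ge Z_{ij}e^{\Phi_{ij}(\tilde{\mathbf r})/2}.\tag{9}$$

This is a discrete form of a known bound for perturbed Green functions [13].

Put $\mathbf X=\operatorname{diag}(\mathbf x)$ and $f(\theta)=\rho([Z_{ij}e^{\theta\Phi_{ij}(\mathbf x)}x_j])$, with zero entries where $Z_{ij}=0$. Write $\varrho=f(0)=\rho(\mathbf Z\mathbf X)$. By (5) and (9), $f(1)\le e\rho(\mathbf W)\le30L=e^\ell$.

The entries of $(\mathbf Z\mathbf X)^2$ are $Z_{ij}\Phi_{ij}(\mathbf x)x_j$. Using $y\le(\ell/e)e^{y/\ell}$ and then (3), we obtain

$$\varrho^2\le\frac\ell e f(1/\ell)\le\frac\ell e\,\varrho^{1-1/\ell}f(1)^{1/\ell}\le\ell\varrho^{1-1/\ell}.$$

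Since $\ell>1$, this implies $\varrho<\ell$. Lemma 1 now gives $\mathbf x/\ell\in\mathcal S(\mathbf C)$. ∎

### C. Proof of Theorem 1

The inclusion $\mathcal R\subseteq\mathcal R_0$ is immediate, and Example 2 gives sharpness. By reciprocity, a positive diagonal similarity makes $\mathbf B$ symmetric. It preserves (2) and the diagonal entries $b_l=v_l/\bar p$, so we assume that $\mathbf B$ is symmetric. For $\mathbf r>0$ and $\boldsymbol\Gamma=\operatorname{diag}(e^{\mathbf r}-\mathbf 1)$, membership in $\mathcal R$ is then equivalent to $\mathbf B\preceq\boldsymbol\Gamma^{-1}$. Let $\mathbf M=\mathbf I+2\mathbf B$.

*Step 1: convexity near a single-user point.* Fix $l$ and write $b=b_l$. A prime denotes deletion of index $l$, and $\mathbf g>0$ is column $l$ of $\mathbf B$ without its diagonal entry. For small $\mathbf r'>0$, a Schur complement shows that $\mathbf r\in\mathcal R$ exactly when

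$$r_l\le\varphi(\mathbf r')=\log\Big(1+\frac1{b+\psi}\Big),\qquad\psi=\mathbf g^\top\boldsymbol\Gamma'(\mathbf I-\mathbf B'\boldsymbol\Gamma')^{-1}\mathbf g.$$

The function $\varphi$ is analytic near zero and concave for small positive arguments. So its Hessian at zero is negative semidefinite. With $\mathbf z=\operatorname{diag}(\mathbf g)\mathbf r'$,

$$\psi=\mathbf g^\top\mathbf z+\tfrac12\mathbf z^\top\mathbf M'\mathbf z+O(\|\mathbf z\|^3).$$

The Hessian condition is therefore

$$\mathbf M'\succeq\frac{1+2b}{b(1+b)}\,\mathbf g\mathbf g^\top.$$

Since $M_{ll}-1/M_{ll}=4b(1+b)/(1+2b)$, another Schur complement turns this into $\mathbf M\succeq\mathbf e_l\mathbf e_l^\top/M_{ll}$. As this holds for every $l$,

$$\mathbf M\succ0,\qquad(\mathbf M^{-1})_{ll}\le M_{ll}.\tag{10}$$

*Step 2: the inclusion.* The matrix $\mathbf P=\mathbf M+\mathbf M^{-1}-2\mathbf I$ is positive semidefinite, and $P_{ll}\le4b_l$ by (10). Let $\mathbf r>0$ with $2\mathbf r\in\mathcal R_0$, and put $\mathbf D=\operatorname{diag}(e^{2\mathbf r}-\mathbf 1)$. The trace of $\mathbf D^{1/2}\mathbf P\mathbf D^{1/2}$ is at most $4$, so $\mathbf P\preceq4\mathbf D^{-1}$. For $\mathbf Y=\mathbf I+2\boldsymbol\Gamma^{-1}$ we have $\mathbf Y+\mathbf Y^{-1}-2\mathbf I=4\mathbf D^{-1}$. Thus

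$$\mathbf M+\mathbf M^{-1}\preceq\mathbf Y+\mathbf Y^{-1}.\tag{11}$$

Suppose that the largest eigenvalue $\lambda$ of $\mathbf M-\mathbf Y$ is positive, with eigenvector $\mathbf u$. Put $\mathbf Y_\lambda=\mathbf Y+\lambda\mathbf I$. Then $\mathbf M\mathbf u=\mathbf Y_\lambda\mathbf u$ and $\mathbf M^{-1}\succeq\mathbf Y_\lambda^{-1}$. Since $y+1/y$ is strictly increasing for $y\ge1$,

$$\mathbf u^\top(\mathbf M+\mathbf M^{-1})\mathbf u\ge\mathbf u^\top(\mathbf Y_\lambda+\mathbf Y_\lambda^{-1})\mathbf u>\mathbf u^\top(\mathbf Y+\mathbf Y^{-1})\mathbf u.$$

This contradicts (11). Hence $\mathbf M\preceq\mathbf Y$, which says that $\mathbf r\in\mathcal R$. Vectors with zero entries follow because $\mathcal R$ is closed. ∎

### D. Proof of Lemma 3

For $\nu=1$, the matrix $\mathbf B=(1-1/L)\mathbf H+2\mathbf J/L$ is positive semidefinite. Thus $\rho(\mathbf B\operatorname{diag}(\mathbf x))=\lambda_{\max}(\mathbf B^{1/2}\operatorname{diag}(\mathbf x)\mathbf B^{1/2})$ is convex and nondecreasing in $\mathbf x$, and $\mathcal R$ is convex. Since $\mathbf B\ge\mathbf H$ and $e^r-1\ge r$, we have $\mathcal R\subseteq\mathcal X$.

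If $\mathbf x\in\mathcal X$, then $\mathbf x\le\mathbf 1$. With $\mathbf X=\operatorname{diag}(\mathbf x)$, the triangle inequality gives $\|\mathbf X^{1/2}\mathbf B\mathbf X^{1/2}\|_2\le1+2=3$. As $e^{x/4}-1\le x/3$ on $[0,1]$, we get $\mathbf x/4\in\mathcal R$.

Setting $\nu=0$ only enlarges $\mathcal R$. If $\mathbf p$ achieves $\mathbf r$, then $x_l=1-e^{-r_l}$ equals $p_l/((\mathbf G\mathbf p)_l+1)$. So $\operatorname{diag}(\mathbf x)\mathbf H\mathbf p\le\mathbf p$, with $\mathbf p$ positive on the support of $\mathbf x$. This gives $\mathbf x\in\mathcal X$. Finally, $r_l\le(1+r_l)x_l\le(1+\log(1+L))x_l\le\ell x_l$. ∎

Since $\mathbf e_l\in\mathcal X$, Lemmas 1 and 2 apply to every matrix in a spectral relaxation of these networks.

### E. Proof of Theorem 2

*Part (a).* Every gap is at least one. By reducing $c_0$, we may assume that $L$ is large and $N\le L^{1/3}$. Set

$$D=\lfloor\log_2L\rfloor+1,\qquad\epsilon=\frac1{24ND},\qquad t=\Big\lceil\frac{2\log L}\epsilon\Big\rceil,$$

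$$n=\Big\lceil\sqrt{150L\log L/\epsilon}\Big\rceil,\qquad q=L/n,\qquad m=\lceil18q\log L\rceil.$$

Then $q\ge L^{1/4}$, $\epsilon\ge1/L$ and $m/n\le\epsilon/e^2$.

*Step 1: the kernel.* Form $t$ partitions of the users. In each, assign every user independently to one of $n$ blocks uniformly at random. By the Chernoff bound, all blocks have size at most $2q$ with probability $1-o(1)$.

For a set $W$ of users, let $\chi(W)$ count the pairs $(i,c)\in W\times[t]$ such that the block of $i$ in partition $c$ contains another member of $W$. Fix $W$ of size $w\le m$ and expose its assignments in order. Each lands in an occupied block with conditional probability at most $m/n$. The number of these collisions reaches $\epsilon tw$ with probability at most $(em/(\epsilon n))^{\epsilon tw}\le L^{-2w}$. Also, $\chi(W)$ is at most twice the number of collisions.

By a union bound, we can fix partitions whose blocks have size at most $2q$ and for which

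$$\chi(W)\le2\epsilon t|W|\quad\text{whenever }|W|\le m.\tag{12}$$

Let $\mathbf H=t^{-1}\sum_Q\mathbf 1_Q\mathbf 1_Q^\top$, summed over all blocks. Then $\mathbf 1/(2q)\in\mathcal X$, and $\mathbf 1_Q^\top\mathbf x\le t$ for every block $Q$ and every $\mathbf x\in\mathcal X$.

*Step 2: levels.* Let $\mathbf C$ be one of the $N$ matrices. Lemma 3 gives $\rho(\mathbf C)\le e^{-1/(8q)}$. After a positive diagonal similarity, which preserves $\mathcal S(\mathbf C)$, its row sums are at most $e^{-1/(9q)}$. Regard $\mathbf C$ as the transition matrix of a killed Markov chain, and let $T$ be the set of visited users. From any starting point, $\Pr[|T|>m]\le L^{-2}$.

Define sets $W_0=[L]\supseteq W_1\supseteq\cdots$ as follows. Let $h_s(i,c)$ be the probability that the chain started at $i$ visits a user of $W_s\setminus\{i\}$ in the block of $i$ in partition $c$. Put

$$W_{s+1}=\Big\{i\in W_s:\sum_ch_s(i,c)>6\epsilon t\Big\}.$$

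Let $E_s=\max_i\mathbb E_i|T\cap W_s|$, which is at least one if $W_s$ is nonempty. For such $s$, the Markov property at the first visit to each user of $W_{s+1}$, together with (12), gives

$$6\epsilon t\,\mathbb E_i|T\cap W_{s+1}|\le\mathbb E_i\chi(T\cap W_s)\le2\epsilon tE_s+t/L\le3\epsilon tE_s.$$

So $E_{s+1}\le E_s/2$, and $W_D$ is empty. The *level* of $i$ is the index $s<D$ with $i\in W_s\setminus W_{s+1}$.

Call $(i,c)$ *good* if, for each of the $N$ matrices, $h_s(i,c)\le1/(2D)$ at the level $s$ of $i$ for that matrix. For each $i$, at most $12ND\epsilon t=t/2$ values of $c$ fail. There are $tn$ blocks, so some block of some partition $c$ contains a set $S$ of at least $q/2$ users $i$ with $(i,c)$ good.

*Step 3: a point of the relaxation.* Fix one matrix and observe its chain only on $S$. Call a change of user a *move*. From any user, the next move exists and fails to lower the level with probability at most $1/(2D)$. Any $D$ consecutive moves include such a move, so the probability of making $D$ further moves is at most $1/2$.

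The expected number of runs of consecutive visits to one user is therefore at most $2D$. A run beginning at $l$ has expected length at most $Z_{ll}\le5$. Hence $\mathbf Z\mathbf 1_S\le10D\,\mathbf 1$, and Lemma 1 gives $\mathbf 1_S/(11D)\in\mathcal S(\mathbf C)$.

For $\mathbf w=\mathbf 1_S$, the relaxation has value at least $q/(22D)$, while the true optimum is at most $\ell t$. The claim follows from $q=\Omega(\sqrt{L/N}/\log L)$ and $t=O(N\log^2L)$.

*Part (b).* Let $\bar r$ be the common single-user rate, and let $\mathbf r^\circ$ maximize $\sum_l\log r_l$ over the convex hull of $\mathcal R$. First-order optimality gives $\sum_lr_l/r_l^\circ\le L$ on $\mathcal R$. With $U=\{l:r^\circ_l\le\bar r/\sqrt L\}$, every achievable vector satisfies

$$\sum_{l\in U}r_l\le\sqrt L\,\bar r,\qquad r_l\le\bar r\quad(l\notin U).$$

These inequalities define $\mathcal S(\mathbf C)$ for a block diagonal $\mathbf C$. Its block on $U$, if $U$ is nonempty, is a cyclic shift times $e^{-\sqrt L\bar r/|U|}$, and its other block is $e^{-\bar r}\mathbf I$. On this set,

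$$\mathbf w^\top\mathbf r\le\sqrt L\,\bar r\max_lw_l+\sqrt L\,\mathbf w^\top\mathbf r^\circ.$$

Each term is at most $\sqrt L$ times the true optimum. ∎

### F. Proof of Lemma 4

Put $\Delta=|\mathcal C|/n^d$. For a map $z:[k]\times[n]\to[h^4]$, say that the user $(u,g)$ *matches* at position $s$ if $g_s=z(s,u_s)$. Let $S=S_z$ be the set of users that match everywhere, so $|S|=|\mathcal C|$.

*Step 1: the users in $S$ interfere strongly.* Let $\mathbf x\in\mathcal X$ be supported on $S$. The Rayleigh quotient of $\operatorname{diag}(\mathbf x)^{1/2}\mathbf H\operatorname{diag}(\mathbf x)^{1/2}$ at $\sqrt{\mathbf x}$ gives $\mathbf x^\top\mathbf H\mathbf x\le\mathbf 1^\top\mathbf x$. For each $I$ in (6), the pair $(u_I,g_I)$ takes only $n^d$ values on $S$. By Cauchy–Schwarz, $\mathbf x^\top\mathbf H\mathbf x\ge(\mathbf 1^\top\mathbf x)^2/n^d$. Since $\mathcal X$ is closed under decreasing entries,

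$$\max_{\mathbf x\in\mathcal X}\mathbf 1_S^\top\mathbf x\le n^d.\tag{13}$$

*Step 2: an achievable comparison vector.* For each user, set $(\xi_s,\eta_s)=(h^{-2},1)$ at matching positions and $(\xi_s,\eta_s)=(h^{-4},h^{-1})$ elsewhere. Define

$$y(u,g)=h^{2m}\prod_s\xi_s,\qquad\eta(u,g)=\prod_s\eta_s.$$

Summing $\xi_s\eta_s$ over the $h^4$ values of $g_s$ gives at most $\zeta=h^{-2}+h^{-1}$. Exactly $\Delta$ words of $\mathcal C$ extend a given $u_I$. Therefore

$$\begin{aligned}\frac{(\mathbf H\operatorname{diag}(\mathbf y)\boldsymbol\eta)(u,g)}{\eta(u,g)}&\le\frac{\Delta h^{2(m-d)}}t\sum_{|I|=d}\ \prod_{s\in I}h^2\xi_s\prod_{s\notin I}\frac\zeta{\eta_s}\\&\le\frac{\Delta h^{2(m-d)}}t\prod_{s=1}^k\Big(h^2\xi_s+\frac\zeta{\eta_s}\Big)\le\frac{\kappa\Delta}t.\end{aligned}$$

The last step holds because every factor equals $1+h^{-1}+h^{-2}$. With $\lambda=t/(\kappa\Delta)$, it follows that $\lambda\mathbf y\in\mathcal X$. Thus $\tilde{\mathbf r}=\lambda\mathbf y/4$ lies in $\mathcal R\cap[0,1/4]^L$.

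*Step 3: one linear form.* Choose $z$ uniformly at random and fix a nonzero $\mathbf c\in[0,5]^L$. For a set $J$ of users with $\Pr[J\subseteq S]>0$, let $\boldsymbol\mu_J=\mathbb E[\mathbf 1_S\mid J\subseteq S]$. Define

$$\tau(S)=\max\{\mathbf c^\top\boldsymbol\mu_J:\ J\subseteq S,\ |J|<\sigma\}>0.$$

We use a normalized form of the high-moment argument of [14], [15]. For a sequence of users $l_1,\dots,l_\sigma$, write $J_i=\{l_1,\dots,l_i\}$. Then $\Pr[J_\sigma\subseteq S]=\prod_i\mu_{J_{i-1}}(l_i)$. On this event, $\tau(S)\ge\mathbf c^\top\boldsymbol\mu_{J_{i-1}}$ for every $i$. Expanding the power gives

$$\mathbb E\Big(\frac{\mathbf c^\top\mathbf 1_S}{\tau(S)}\Big)^\sigma\le\sum_{l_1,\dots,l_\sigma}\ \prod_{i=1}^\sigma\frac{c_{l_i}\,\mu_{J_{i-1}}(l_i)}{\mathbf c^\top\boldsymbol\mu_{J_{i-1}}}=1.$$

Here we sum over sequences with positive numerators, first over $l_\sigma$, then over $l_{\sigma-1}$, and so on. By Markov's inequality, $\mathbf c^\top\mathbf 1_S\le a\tau(S)$ except with probability at most $a^{-\sigma}$.

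To bound $\tau(S)$, fix $J\subseteq S$ with $|J|<\sigma$. Let $I(u)$ be the set of positions at which $u$ agrees with the word of some member of $J$. The event $J\subseteq S$ fixes $z(s,u_s)$ for $s\in I(u)$, and leaves the remaining values $z(s,u_s)$ independent and uniform. So $\mu_J(u,g)=h^{-4(k-|I(u)|)}$ if $(u,g)$ matches on $I(u)$, and it is zero otherwise.

If $|I(u)|<m$, this is at most $y(u,g)$. By the strength of $\mathcal C$, at most $\Lambda=\binom km(\sigma/n)^m|\mathcal C|$ words have $|I(u)|\ge m$. For each of them, $\sum_g\mu_J(u,g)=1$. Consequently, except with probability at most $a^{-\sigma}$,

$$\mathbf c^\top\mathbf 1_S\le a(\mathbf c^\top\mathbf y+5\Lambda).\tag{14}$$

*Step 4: all matrices.* By Lemma 1, the $N$ matrices give at most $NL^2$ forms (4), all with coefficients in $[0,5]$. By (7), some $z$ satisfies (14) for all of them. Fix this $z$.

Condition (7) gives $\lambda\Lambda\le1$. It also gives $\lambda\le1$, because $|\mathcal C|\ge n^m$. Hence $\mathbf x=\lambda\mathbf 1_S/(8a)$ lies in $[0,1]^L$ and satisfies (5) for every matrix. By Lemma 2, $\mathbf x/\ell$ belongs to the relaxation.

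For $\mathbf w=\mathbf 1_S$, this point has value $tn^d/(8a\kappa\ell)$. By (13) and Lemma 3, the true optimum is at most $\ell n^d$. ∎

### G. Proof of Theorem 3

*Part (a).* Let $k$ be a multiple of $100$, and take

$$\sigma=2^{16}\alpha^2,\quad n=(4\sigma)^{100},\quad\mathcal C=[n]^k,\quad h=32,\quad d=\frac k2,\quad m=\frac{51k}{100},\quad a=2^{k/4}.$$

Then $n^{m-d}=(4\sigma)^k$, which gives the first condition in (7). Also, $\log_2L=k(1820+200\log_2\alpha)$. The second condition follows from

$$(\alpha+2)(1820+200\log_2\alpha)\le2220\alpha^2<\sigma/4.$$

We have $t\ge2^k/(k+1)$ and $\kappa\le2^{k/5}$. Lemma 4 gives a gap of at least $2^{0.55k}/(8(k+1)\ell^2)$. For large $k$, this exceeds $2^{k/2}\ge L^{1/(4040\log_2\alpha)}$.

*Part (b).* Let $d=\beta+5$, $m=d+1$ and $a=2$. Let $k$ be a large power of two, with $h=k$ and $n=k^k$. Take for $\mathcal C$ a Reed–Solomon code of length $k$ and dimension $m$ over the field with $n$ elements. It has strength $m$, and $L=n^{m+4}$.

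The choice $\sigma=\lfloor n^{1/m}/k^2\rfloor$ satisfies the first condition in (7). With $\delta=1/(m(m+5))$, we have $L^\delta+2\log_2L<\sigma$ for large $k$, which gives the second.

Finally, $\kappa\le e^2k^2$, $t=\Theta(k^d)$ and $\ell=\Theta(k\log k)$. Lemma 4 gives a gap of $\Omega(k^{\beta+1}/\log^2k)$, which exceeds $(\log L)^\beta$ for large $k$. ∎
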